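# The Round Complexity of Distributed Empirical Risk Minimization with Low-dimensional Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed dual methods for regularized empirical risk minimization (ERM) converge linearly, but their rates depend on growth constants of the data and deteriorate as machines are added. We determine how many rounds are needed when no such constant is assumed. Each of $l$ machines holds a private convex Lipschitz loss of $c$ public linear scores and sends $q$ bits per round. For every fixed $c$ and every $q$, the optimal number of rounds for sufficiently small inverse-polynomial error is
$$1+l^{1/2-1/c}\,q^{-2/c},$$
up to a factor $l^{o(1)}$. The upper bound improves polynomially on the $\sqrt l$ rounds of interior-point decomposition in every fixed dimension. The lower bound holds for all randomized protocols.

## 1 Introduction

We consider the regularized ERM problem
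$$\min_{w\in\mathbb R^n}\quad f^P(w):=g(w)+\sum_{i=1}^l\xi_i(X_i^Tw),\qquad X_i\in\mathbb R^{n\times c}.\tag{1}$$
Lee and Chang [1] solve its dual by a distributed block-diagonal approximation method and prove linear convergence under a growth condition. For nonsmooth losses, the growth constant can be arbitrarily small. For structured prediction, their guarantee applies to a fixed working set and does not bound the number of inference passes needed to build that set. They also observe that dual methods slow down as machines are added, and they leave the amount of inference between communications as a tuning parameter.

These points lead to one question. If the problem over the information collected so far could be solved for free, how many rounds of collection would be needed, and how much would longer messages help?

Interior-point decomposition needs about $\sqrt l$ rounds, with no dependence on conditioning [2–5]. We show that this is not optimal for any fixed $c$, and we find the optimal exponent. Put
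$$\rho:=l^{1/2-1/c}\,q^{-2/c}.$$

**Contributions.**

1. We prove that $(1+\rho)\operatorname{polylog}(l/\epsilon)$ rounds suffice for error $\epsilon$. The bound is independent of $n$ and of any smoothness or growth constant.
2. For $c\ge3$, we prove that every protocol needs $\rho\,l^{-o(1)}$ rounds, even for structured hinge losses.

Up to factors $l^{o(1)}$, the results give the following values.

| Scores per loss $c$ | $1$ or $2$ | $3$ | $4$ | $6$ | any $c\ge2$ |
|---|---|---|---|---|---|
| Rounds with one-bit messages | polylog | $l^{1/6}$ | $l^{1/4}$ | $l^{1/3}$ | $l^{1/2-1/c}$ |
| Message length for polylog rounds | $1$ | $l^{1/4}$ | $l^{1/2}$ | $l$ | $l^{(c-2)/4}$ |

**Notations.** Let $Q:=[-1,1]^c$, $X:=[X_1,\dots,X_l]$ and $L:=\log_2(2l/\epsilon)$, where $l\ge2$ and $\epsilon\le1$. The $p$-th coordinate of $z$ is $z[p]$. The polar of a cone $C$ is $C^\circ:=\{b:\langle a,b\rangle\le0\ \forall a\in C\}$. Implicit constants depend only on $c$. Total variation distance is abbreviated TV.

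**Assumptions.** We use the following normalization.

**Assumption 1.** *The regularizer $g$ is proper, closed and strongly convex, with any modulus, and may be extended-valued. Each $\xi_i:\mathbb R^c\to\mathbb R$ is convex and $1$-Lipschitz. For all $w\in\operatorname{dom}g$ and all $i$, $\|X_i^Tw\|\le1$.*

The regularizer and the features $X$ are public. Only machine $i$ knows $\xi_i$, and we call $(\xi_1,\dots,\xi_l)$ the *input*. In each round, all machines simultaneously broadcast $q$ bits each. Computation and shared randomness are free.

A protocol outputs a point $w$ determined by the transcript and the shared randomness. It *solves* (1) if, for every input, $f^P(w)\le\min f^P+\epsilon$ with probability at least $2/3$.

**Organization.** Section 2 reduces (1) to conic sub-problems, and Section 3 solves them distributedly. Section 4 states the guarantees. Sections 5–8 cover related works, applications, limitations and conclusions. Proofs are in the appendix.

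## 2 A Conic Approximation Framework

We may assume $\xi_i(0)=0$. We may also assume $c\ge2$, by appending a zero column to each $X_i$. Define
$$\psi_i(y):=\max_{z\in Q}\{\langle z,y\rangle-\xi_i(z)\},\qquad f^D(y):=\min_w\{g(w)+\langle X^Tw,y\rangle\}-\sum_i\psi_i(y_i).$$
Subgradients of $\xi_i$ lie in $Q$, so $\xi_i(z)=\max_{y\in Q}\{\langle z,y\rangle-\psi_i(y)\}$ on $Q$. For $y\in Q^l$, the gap $\Gamma(w,y):=f^P(w)-f^D(y)$ bounds the error of $w$.

Homogenizing the epigraph of a loss gives a cone in $\mathbb R^{c+2}$. We remove two dimensions by restricting one primal coordinate and one dual coordinate to geometric grids. Fix $\mu>0$ and let
$$\mathcal G(t):=[-1,1]\cap\big(\{t\}\cup\{t\pm\mu(4/3)^k:k=0,1,\dots\}\big).$$
Let $(w^0,y^0)\in\operatorname{dom}g\times Q^l$ be the current pair, and let $z^0:=X^Tw^0$. For machine $i$, the index $\zeta$ ranges over $\mathcal G(z_i^0[1])$ and $\upsilon$ ranges over $\mathcal G(y_i^0[2])$. The sub-problem is
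$$\begin{aligned}
\min_{w,\lambda,s,v}\quad&g(w)+\tfrac\mu2\|z\|^2+h(z-\hat z)+\textstyle\sum_{i,\zeta}v_{i\zeta}\\
\text{subject to}\quad&\lambda_{i\zeta}\ge0,\quad\textstyle\sum_\zeta\lambda_{i\zeta}=1,\quad s_{i\zeta}\in\lambda_{i\zeta}Q,\quad s_{i\zeta}[1]=\zeta\lambda_{i\zeta},\\
&v_{i\zeta}\ge\max_{y\in Q,\ y[2]=\upsilon}\{\langle s_{i\zeta},y\rangle-\lambda_{i\zeta}\psi_i(y)\}\qquad\forall i,\zeta,\upsilon,
\end{aligned}\tag{2}$$
where
$$z:=X^Tw,\qquad\hat z_i:=\sum_\zeta s_{i\zeta},\qquad h(u):=\max_{y\in Q^l}\{\langle u,y\rangle-\tfrac\mu2\|y\|^2\}.$$
A solution gives the next pair $(w,y)$, with $y:=\nabla h(z-\hat z)$.

Only the last line of (2) is private. Its constraint with index $j=(i,\zeta,\upsilon)$ depends on the variables only through
$$a_j:=\big(\lambda_{i\zeta},\ v_{i\zeta}-\upsilon s_{i\zeta}[2],\ s_{i\zeta}[3],\dots,s_{i\zeta}[c]\big)\in\mathbb R^c.$$
It has the form $a_j\in C_j$, where $C_j$ is a closed convex cone known to machine $i$. We take $\mu$ to be a small multiple of $\epsilon/l$. Each machine then owns $O(L^2)$ cones, and there are $m=O(lL^2)$ in total.

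## 3 Distributed Implementation

By the minimax theorem, it suffices to handle an input drawn from a known, finitely supported prior. The protocol may therefore use posterior distributions, which all machines can compute.

### 3.1 Measure of Progress

For each input $\omega$, fix a solution of (2), with vectors $a_j\in C_j$ and multipliers $b_j\in C_j^\circ$. Primes refer to a second input $\omega'$. Define
$$K_j:=\langle a_j,b_j'\rangle_++\langle a_j',b_j\rangle_+,\qquad N_j:=|\langle a_j,b_j'\rangle|+|\langle a_j',b_j\rangle|.$$
Note that $K_j=0$ whenever $C_j=C_j'$. Lemma 1 below implies
$$\sum_jN_j\le2\sum_jK_j.\tag{3}$$
The *spread* of a prior is $\big(\mathbb E(\sum_jN_j)^2\big)^{1/2}$, for independent $\omega$ and $\omega'$. Each *epoch* of the protocol halves a bound on the spread. An epoch has two phases, governed by an accuracy $A\ge1$ and a power of two $T$.

### 3.2 Naming the Cones

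Let $\delta$ be a small inverse polynomial in $l/\epsilon$. By simultaneous diagonalization, choose invertible matrices $M_j$ such that
$$M_j(\mathbb E\,a_ja_j^T+\delta^2I)M_j^T=M_j^{-T}(\mathbb E\,b_jb_j^T+\delta^2I)M_j^{-1}.\tag{4}$$
The owner of $C_j$ sends a *name* for the cone $M_jC_j$. Names are assigned so that any two cones $C,C'$ with the same name satisfy
$$\langle a,b'\rangle\le\|a\|\,\|b'\|/A\qquad\forall a\in C,\ b'\in C'^\circ.\tag{5}$$

### 3.3 Exclusion Lists

Lemma 1 bounds $\|a_j\|$ and $\|b_j\|$ by a constant $c_1$. Round vectors of norm at most $c_1$ to a grid on which inner products change by at most $\delta$. A rounded pair $x=(\bar a,\bar b)$ is a *label* and takes $O(L)$ bits. Let $x_j$ be the label of $(a_j,b_j)$, and write
$$N(x,x'):=|\langle\bar a,\bar b'\rangle|+|\langle\bar a',\bar b\rangle|.$$

Two labels *clash* if $\max\{\langle\bar a,\bar b'\rangle,\langle\bar a',\bar b\rangle\}>\delta$. A label is *admissible* for $C$ if it is the rounding of a pair in $C\times C^\circ$. Labels admissible for the same cone never clash.

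Let $\pi$ be a distribution on labels. A *$\tau$-list for $(C,\pi)$* consists of at most $32c\tau$ admissible labels with the following property. If $\mathcal Y$ is the set of labels that clash with no listed label, then every admissible $x$ satisfies
$$\sum_{x'\in\mathcal Y,\ x'\text{ clashes with }x}\pi(x')N(x,x')\ \le\ \frac1{16\tau}\sum_{x'}\pi(x')N(x,x').\tag{6}$$

The second phase has steps $1,\dots,3T-1$. Let $\mathcal F_t$ be the transcript after step $t$, with $\mathcal F_0$ consisting of the names. Let $\pi_{j,t}$ be the law of $x_j$ given $\mathcal F_t$. A *pair at time $t$* consists of $\omega$ drawn from the prior and $\omega'$ drawn independently from the posterior given $\mathcal F_t$. Let $\mathcal N_t$ be the deterministic number $\mathbb E\sum_jN_j$ for such a pair.

For each $\tau\in\{1,2,4,\dots,T\}$, divide time into windows $I_{\tau,k}:=\{k\tau,\dots,(k+1)\tau-1\}$. Let $s_{\tau,k}$ minimize $\mathcal N_s$ over $s\in I_{\tau,k}$. During $I_{\tau,k+1}$, the owner of $C_j$ sends a $\tau$-list for $(C_j,\pi_{j,s_{\tau,k}})$, at $32c$ labels per step. All values of $\tau$ run concurrently.

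> **Algorithm 1.** Start from $w^0=\arg\min g$ and $y^0=0$. Repeat $O(L)$ times:
> 1. Form the sub-problem (2).
> 2. Run $O(L)$ epochs. In each, send the names, send lists until the time given by Lemma 4, and update the prior as in that lemma.
> 3. Choose an input $\omega'$ minimizing $\mathbb E_\omega(\|z-z'\|^2+\|y-y'\|^2)$, and set $(w^0,y^0)\leftarrow(w',y')$.

### 3.4 Cost per Epoch

By Lemma 2 below, the names take $O(L^2(A^{(c-2)/2}+\log 2A))$ bits per machine. Each step of the second phase takes $O(L^4)$ bits per machine. For $A\le\sqrt l$, the number of rounds in an epoch is therefore
$$O\big(L^2A^{(c-2)/2}/q+L^4T\big).\tag{7}$$

## 4 Analysis

### 4.1 Upper Bound

We first show that an approximate solution of (2) contracts the gap.

**Lemma 1.** *For every input, (2) has a solution and multipliers $b_j\in C_j^\circ$ with $\|a_j\|,\|b_j\|=O(1)$. For any two inputs,*
$$\sum_j\big(\langle a_j,b_j'\rangle+\langle a_j',b_j\rangle\big)\ge\mu\big(\|z-z'\|^2+\|y-y'\|^2\big).\tag{8}$$
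*If $\|z-z'\|^2+\|y-y'\|^2\le\mu^2$, then the gap of the unprimed input satisfies*
$$\Gamma(w',y')\le\tfrac13\Gamma(w^0,y^0)+O(l\mu).$$

The next two lemmas show that the required messages exist.

**Lemma 2.** *Closed convex cones in $\mathbb R^c$ have names of $O(A^{(c-2)/2}+\log 2A)$ bits that satisfy (5).*

**Lemma 3.** *A $\tau$-list exists for every cone $C$, distribution $\pi$ and positive integer $\tau$.*

The main step is that the gains of the two phases multiply, although their costs in (7) add.

**Lemma 4.** *Let $\kappa\in(0,1/4)$, and let the prior have spread at most $\Theta$. Suppose that $A$, $T$ and $1/\Theta$ are polynomially bounded in $l/\epsilon$, and that $\delta$ is a sufficiently small inverse polynomial. Then there are a time $t<3T$ and a set of inputs of probability at least $1-4\kappa$ with the following property. Conditioned on this set and on any compatible transcript $\mathcal F_t$, the prior has spread*
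$$O\!\left(\frac{L^3}{\kappa^{3/2}}\cdot\frac{\sqrt m}{AT}\cdot\Theta\right).$$

Thus $AT\approx\sqrt l$ suffices to halve the spread. Balancing the two terms of (7) gives the upper bound.

**Theorem 1.** *Fix $c\ge1$. For all $l,q,\epsilon$ and all $(g,X)$ satisfying Assumption 1, some protocol solves (1) in $O((1+\rho)L^{13})$ rounds.*

### 4.2 Lower Bound

**Theorem 2.** *Fix $c\ge3$. For all large $l$ and all $q\ge1$, there is $(g,X)$ satisfying Assumption 1 for which every protocol solving (1) with $\epsilon=1/(32l^3)$ needs at least $\rho\,l^{-o(1)}$ rounds. The $o(1)$ term is uniform in $q$. The hard losses are maxima of finitely many linear functions, and $g$ is $\frac12\|w\|^2$ restricted to a polytope.*

The proof encodes a chain of $T$ dependent table lookups. Each machine stores about $qT$ bits, more than it can send. Storing them in a cone in $\mathbb R^c$ leaves a margin of order $(qT)^{-2/(c-2)}$ per bit. To compensate for this margin, each table is spread over about $(qT)^{4/(c-2)}$ machines. A hierarchical hash keeps false chains away from the true one using $T^2l^{o(1)}$ tables. Hence $l\approx T^2(qT)^{4/(c-2)}$, which means $T\approx\rho$.

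## 5 Related Works

Path following with one self-concordant barrier per loss takes about $\sqrt l$ iterations for fixed $c$ [2], and it underlies interior-point decomposition [3, 4]. To our knowledge, this was the best round bound for short messages that is free of $n$ and of condition numbers, and polylogarithmic in $1/\epsilon$.

Dong et al. [5] obtain a nearly linear total number of subgradient queries for decomposable problems, issued sequentially. Total communication is studied in [6, 7]. Axiotis et al. [8] minimize decomposable submodular functions with logarithmically many approximations, using the structure of base polytopes. Successive grid refinement for separable objectives appears in Hochbaum and Shanthikumar [9], whose bounds depend on subdeterminants. Section 2 follows this general idea, with simultaneous primal and dual grids.

Arjevani and Shamir [10] prove round lower bounds under a structural assumption on the algorithm. Bubeck et al. [11] prove parallel oracle lower bounds for a single high-dimensional function. Neither result concerns losses of fixed dimension.

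Our proofs borrow several ideas:

- Lemma 2 follows from Bronshtein's entropy bound [12].
- Lemma 3 is a weighted form of the Kleitman–Winston container argument [13].
- The scaling (4) resembles Nesterov–Todd scaling [14].
- Designing a strategy for a prior and then applying minimax is used in bandit convex optimization [15].
- Theorem 2 uses round elimination for pointer chasing [16], a hash resembling the Evans–Klugerman–Schulman tree code [17], and Fourier estimates of the kind in [18, 19].

## 6 Applications

**Classification and regression.** The hinge, logistic and $\epsilon$-insensitive losses have $c=1$. Three-class losses that depend on score differences have $c=2$. For these, and for all other convex Lipschitz losses with $c\le2$, the number of rounds is polylogarithmic.

**Structured prediction.** Consider a working-set method that accesses each loss only through loss-augmented inference, with at most $q$ calls per instance in each pass. On our hard inputs, an answer is an index of $O(\log l)$ bits. By Theorem 2, the method needs $l^{1/2-1/c-o(1)}q^{-2/c}$ passes, however it chooses its queries and solves its restricted problems.

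**Decomposition methods.** Problem (1) also describes two-stage stochastic programs with Lipschitz recourse functions, in which each scenario depends on $c$ linear functions of the first-stage decision. Theorem 2 applies to every Benders-type scheme that returns $q$ bits per scenario and iteration.

## 7 Discussion

Theorem 1 concerns communication only. The protocol is obtained by minimax, and we do not claim that it can be computed efficiently. An efficient method with the same exponent remains to be found.

Unlike [1], we treat the features as public. This strengthens the lower bound, but the upper bound does not count the cost of sharing them.

Theorem 2 uses a polyhedral constraint in $g$. We have not shown the same exponent for the unconstrained regularizer $\frac12\|w\|^2$.

## 8 Conclusions

For losses of any fixed dimension, we determined the tradeoff between rounds and message length up to a subpolynomial factor. With short messages, polynomial growth in the number of machines is avoidable for at most two scores per loss and unavoidable for three or more. In every fixed dimension, the optimal growth is polynomially slower than $\sqrt l$.

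## Appendix A: Proofs

### A.1 Proof of Lemma 1

**Multipliers.** The objective of (2) is closed and coercive on the feasible set, so a solution exists. At a solution, each $v_{i\zeta}$ equals its largest lower bound, so $\|a_j\|=O(1)$.

Each private constraint reads $H_j(a_j)\le0$, where $H_j$ is finite, sublinear and $O(1)$-Lipschitz. Increasing $v$ makes all of them strict. The KKT conditions therefore hold with $\nu_j\ge0$, $\nu_jH_j(a_j)=0$ and $b_j\in\nu_j\partial H_j(a_j)$. Stationarity in $v_{i\zeta}$ gives $\sum_\upsilon\nu_{(i,\zeta,\upsilon)}=1$, so $\|b_j\|=O(1)$. Sublinearity gives $b_j\in C_j^\circ$ and $\langle a_j,b_j\rangle=0$.

The objective and the public constraints are the same for both inputs. Subtract the two stationarity conditions and pair the result with the difference of the solutions. Monotonicity of subgradients and $\mu$-cocoercivity of $\nabla h$ give
$$-\sum_j\langle a_j-a_j',b_j-b_j'\rangle\ge\mu\|z-z'\|^2+\mu\|y-y'\|^2.$$
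By complementarity, this is (8).

**A grid estimate.** Let $F$ be convex on $Q$ and $2$-Lipschitz in coordinate $p$. For every $x^0\in Q$,
$$\min\{F(x):x\in Q,\ x[p]\in\mathcal G(x^0[p])\}\le\tfrac34\min_QF+\tfrac14F(x^0)+2\mu.\tag{9}$$
Indeed, let $x^*$ minimize $F$. If $|x^*[p]-x^0[p]|<\mu$, reset that coordinate to $x^0[p]$. Otherwise, some point $x^0+\theta(x^*-x^0)$ with $\theta\in[3/4,1]$ has its $p$-th coordinate on the grid, and convexity applies.

**Contraction.** Let $\tilde f$ be the optimal value of (2). For each $\lambda_{i\zeta}>0$, apply (9) to $\psi_i-\langle s_{i\zeta}/\lambda_{i\zeta},\cdot\rangle$ with $p=2$ and $x^0=y_i^0$. If $\lambda_{i\zeta}=0$, then $v_{i\zeta}\ge0$. Summing over $\zeta$ and using convexity gives
$$\sum_\zeta v_{i\zeta}\ge\tfrac34\xi_i(\hat z_i)+\tfrac14\big(\langle\hat z_i,y_i^0\rangle-\psi_i(y_i^0)\big)-2\mu.$$
The right side is $1$-Lipschitz in $\hat z_i$ for the $\ell_1$ norm, and $h(u)\ge\|u\|_1-O(l\mu)$. Hence
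$$\tilde f\ge\tfrac34f^P(w)+\tfrac14f^D(y^0)-O(l\mu).$$

The solution of (2) remains optimal, with the same value, when $h$ is replaced by its tangent $u\mapsto\langle u,y\rangle-\frac\mu2\|y\|^2$. We bound this new problem by a feasible point. Take its first variable to minimize $g+\langle X^T\cdot,y\rangle$. For machine $i$, put all weight on the point supplied by (9) for $F=\xi_i-\langle\cdot,y_i\rangle$, $p=1$ and $x^0=z_i^0$, with $v$ equal to the loss at that point. This gives
$$\tilde f\le\tfrac34f^D(y)+\tfrac14f^P(w^0)+O(l\mu).$$
Together, the two bounds yield $\Gamma(w,y)\le\frac13\Gamma(w^0,y^0)+O(l\mu)$.

Finally, write
$$\Gamma(w,y)=\Big[g(w)+\langle z,y\rangle-\min_{\tilde w}\{g(\tilde w)+\langle X^T\tilde w,y\rangle\}\Big]+\sum_i\big[\xi_i(z_i)+\psi_i(y_i)-\langle z_i,y_i\rangle\big].$$
The first bracket is nonnegative. At $(w',y')$ it is $O(l\mu)$, because $w'$ minimizes $g+\frac\mu2\|X^T\cdot\|^2+\langle X^T\cdot,y'\rangle$. Each remaining bracket is $O(1)$-Lipschitz on $Q\times Q$. Thus $\Gamma(w',y')\le\Gamma(w,y)+O(l\mu)$. ∎

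### A.2 Proof of Lemma 2

Bronshtein's theorem [12] states that, for $d\ge2$, the nonempty compact convex subsets of $[-1,1]^d$ can be partitioned into $\exp(O(A^{(d-1)/2}))$ classes of Hausdorff diameter at most $1/A$. For $d=1$, $O(A^2)$ classes suffice. Give the empty set its own class.

Name a cone by the classes of its intersections with the $2c$ facets of $Q$, using $d=c-1$. Suppose $C$ and $C'$ have the same name. For nonzero $a\in C$, the point $a/\|a\|_\infty$ lies on a facet. Hence some $a'\in C'$ satisfies $\|a-a'\|\le\|a\|/A$. Since $\langle a',b'\rangle\le0$, (5) follows. ∎

### A.3 Proof of Lemma 3

By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors in which every coefficient of every $f$ has absolute value at most $\|f\|$.

Apply this to the two subspaces of $L^1(\pi)$ formed by the linear functions of $\bar b'$ and by the linear functions of $\bar a'$. Each has dimension at most $c$. Let $\beta$ be the sum of the absolute values of all the basis functions. Then $\int\beta\,d\pi\le2c$, and on the support of $\pi$,
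$$N(x,x')\le\beta(x')\int N(x,\cdot)\,d\pi.$$

Start with $\mathcal Y$ containing all labels. While some admissible label clashes with a subset of $\mathcal Y$ of $\beta\,d\pi$-measure greater than $1/(16\tau)$, list it and delete all labels that clash with it. This happens at most $32c\tau$ times. At termination, the displayed inequality gives (6). ∎

### A.4 Proof of Lemma 4

Let $U:=L\sqrt m\,\Theta/(AT)$, and take $m\delta\le\min\{\Theta,U/T\}$.

**Step 1: a pointwise bound.** Let $W_j:=\|M_ja_j\|^2+\|M_j^{-T}b_j\|^2$, and let $S_j$ be the common value in (4). For independent inputs,
$$\operatorname{tr}S_j^2=\mathbb E\langle a_j,b_j'\rangle^2+O(\delta^2).$$
Also, $\mathbb EW_j\le2\operatorname{tr}S_j\le2(c\operatorname{tr}S_j^2)^{1/2}$. Since $\sum_j\mathbb EN_j^2\le\Theta^2$, Cauchy–Schwarz gives
$$\mathbb E\sum_jW_j=O(\sqrt m\,\Theta).\tag{10}$$
Equation (4) also gives $\|M_j\|,\|M_j^{-1}\|=O(1/\delta)$, so $W_j=O(\delta^{-2})$. By (5), any two inputs with the same names satisfy
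$$K_j\le\frac{W_j+W_j'}{2A}.\tag{11}$$

**Step 2: posterior probabilities rarely double.** For $t\ge2\tau-1$, let $s(\tau,t):=s_{\tau,k}$ with $k=\lfloor(t+1)/\tau\rfloor-2$. The corresponding lists are complete by time $t$, and $t-s(\tau,t)<3\tau$. Call $j$ *$\tau$-fresh at time $t$* for an input if
$$\pi_{j,t}(x_j)>2\,\pi_{j,s(\tau,t)}(x_j).$$
By convention, every $j$ is $2T$-fresh. Let $F_{\tau,t}$ be the sum of $W_j$ over the $\tau$-fresh indices. We claim that
$$\sum_{t<3T}\mathbb EF_{\tau,t}=O(\tau ATU).\tag{12}$$

For $\tau=2T$, this follows from (10). For smaller $\tau$, fix $j$. For times $s<t$, Bayes' rule shows that $u:=\pi_{j,s}(x_j)/\pi_{j,t}(x_j)$ satisfies $\mathbb E[u\mid\mathcal F_s,x_j]\le1$. Moreover,
$$1.05^{\mathbf 1[u<1/2]}\sqrt u\le(1+u)/2.$$

As $t$ ranges over one residue class modulo $3\tau$, the intervals $(s(\tau,t),t]$ are deterministic and disjoint. Let $J$ count the fresh times in this class. Apply the preceding inequality successively to these intervals and to the gaps between them. The ratios telescope, so
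$$\mathbb E\,1.05^J\le\mathbb E\,\pi_{j,0}(x_j)^{-1/2}\le\#\{\text{labels}\}=2^{O(L)}.$$
Thus $J$ has an exponential tail beyond $O(L)$. Since $W_j=O(\delta^{-2})$, we get $\mathbb E[W_jJ]\le O(L)\,\mathbb EW_j+\delta$. Summing over $j$ and the $3\tau$ classes proves (12).

**Step 3: indices that are not fresh.** Take a pair at time $t$, and let $s=s(\tau,t)$. Both inputs produced the same list, so the listed labels are admissible for $C_j'$. Hence $x_j'\in\mathcal Y$.

Given $\omega$, the law of $x_j'$, restricted to the event that $j$ is not $\tau$-fresh for $\omega'$, is at most $2\pi_{j,s}$. If the labels do not clash, then $K_j\le4\delta$. Otherwise, $K_j\le N(x_j,x_j')+2\delta$. So (6) gives
$$\mathbb E\big[K_j\mathbf 1\{j\text{ is not }\tau\text{-fresh for }\omega'\}\mid\omega\big]\le\frac1{8\tau}\sum_{x'}\pi_{j,s}(x')N(x_j,x')+4\delta.$$
Averaged over $\omega$, the sum on the right is $\mathbb EN_j+O(\delta)$ for a pair at time $s$.

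Let $\mathcal B_\tau$ be the set of indices that are $\tau$-fresh for both inputs. By symmetry of the pair,
$$\mathbb E\sum_{j\notin\mathcal B_\tau}K_j\le\frac{\mathcal N_{s(\tau,t)}}{4\tau}+O(m\delta).\tag{13}$$

**Step 4: first moments.** We have $s(1,t)=t-1$. Combining (3), (11) and (13) gives
$$\mathcal N_t\le\tfrac12\mathcal N_{t-1}+\tfrac2A\mathbb EF_{1,t}+O(m\delta).$$
By (3), (10) and (11), $\mathcal N_0=O(TU)$. Therefore (12) gives $\sum_{t<3T}\mathcal N_t=O(TU)$.

Each $s_{\tau,k}$ is used by at most $\tau$ times $t$, and it minimizes $\mathcal N_s$ over a window of length $\tau$. Hence also $\sum_t\mathcal N_{s(\tau,t)}=O(TU)$ for each $\tau$. There are $O(L)$ values of $\tau$. Averaging over $2T\le t<3T$, we find a time $t$ and a number $V=O(LU)$ such that
$$\sum_{\tau\le2T}\frac{\mathbb EF_{\tau,t}}{A\tau}+\sum_{\tau\le T}\mathcal N_{s(\tau,t)}\le V.$$
We may take $V\ge U$.

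**Step 5: second moments.** Call an input *good* if $\sum_\tau F_{\tau,t}/(A\tau)\le V/\kappa$. An input is good with probability at least $1-\kappa$.

For a pair at time $t$, assign each $j$ to the smallest $\tau\in\{1,2,4,\dots,2T\}$ with $j\in\mathcal B_\tau$. Let $K^{(\tau)}$ be the sum of $K_j$ over the indices assigned to $\tau$. We have two bounds.

- If both inputs are good, (11) gives $K^{(\tau)}\le\tau V/\kappa$.
- If $\tau\ge2$, these indices lie outside $\mathcal B_{\tau/2}$, so (13) gives $\mathbb EK^{(\tau)}=O(V/\tau)$.

Multiplying the bounds for $\tau\ge2$, and squaring the first for $\tau=1$, we obtain
$$\mathbb E[(K^{(\tau)})^2;\ \text{both good}]=O(V^2/\kappa^2).$$
By (3) and Minkowski's inequality,
$$\mathbb E\Big[\big(\textstyle\sum_jN_j\big)^2;\ \text{both good}\Big]=O(L^2V^2/\kappa^2).$$

Discard the transcripts for which the conditional value of this expectation exceeds $1/\kappa$ times the bound. They have probability at most $\kappa$. Also discard the transcripts for which an input is good with conditional probability below $1/2$. They have probability at most $2\kappa$.

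The good inputs with remaining transcripts have probability at least $1-4\kappa$. Conditioned on goodness and on a remaining transcript, the spread is $O(LV/\kappa^{3/2})$. This is the stated bound. ∎

### A.5 Proof of Theorem 1

The case $c=1$ follows from $c=2$, so assume $c\ge2$.

By the Arzelà–Ascoli theorem, the losses with $\xi(0)=0$ have a finite $\epsilon/(4l)$-net in the uniform norm on $Q$. Each machine replaces its loss by a nearby member of the net. It now suffices to reach error $\epsilon/2$ on a finite set of inputs. Deterministic protocols have only finitely many success patterns on this set. By the minimax theorem, it is enough to give, for each prior, a deterministic protocol that succeeds with probability $2/3$.

Let $\kappa$ be a small multiple of $L^{-2}$, and set
$$A:=\min\{\sqrt l,\ (q\sqrt l)^{2/c}\}.$$
Let $T$ be the least power of two above a large multiple of $L^7\sqrt l/A$. By Lemma 4, each epoch halves the bound on the spread. We count the inputs discarded by that lemma as failures. The surviving input is then distributed according to the updated prior.

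The initial spread is $O(m)$, so after $O(L)$ epochs it is at most $\kappa\mu^3$. By (8), the input chosen in step 3 of Algorithm 1 satisfies
$$\mathbb E_\omega\big(\|z-z'\|^2+\|y-y'\|^2\big)\le\kappa\mu^2.$$
The contraction in Lemma 1 therefore holds with probability at least $1-\kappa$.

The initial gap is $O(l)$. After $O(L)$ outer iterations, the gap is $O(l\mu)\le\epsilon/2$. The total failure probability is $O(L^2\kappa)\le1/3$.

Finally, $\sqrt l/A=\max\{1,\rho\}$ and $A^{(c-2)/2}/q\le\rho$. Multiplying (7) by the $O(L^2)$ epochs proves the theorem. ∎

### A.6 Proof of Theorem 2

Notation in this proof is local. We may assume $\rho\ge1$, since otherwise the claim only says that some communication is needed. In particular, $q\le l^c$.

**Step 1: parameters.** Put
$$r:=2^{\lceil\sqrt{\log_2l}\rceil},\qquad P:=\lceil4\log_2l\rceil,\qquad D:=\lceil\log_2^3l\rceil.$$
Let $T=r^H\le l$ with $H\ge1$. Then $\Lambda:=HrD^H=l^{o(1)}$.

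Let $R$ be the least power of two above a large multiple of $qT$. Let $d$ be a small multiple of $R^{-1/(c-2)}$. Let $k$ be the least power of two above a large multiple of $P\Lambda/d^2$. We will show that $T-2$ rounds are insufficient whenever
$$T^2Pk^2\le l.\tag{14}$$
The left side is at most $l^{o(1)}T^2(qT)^{4/(c-2)}$. The largest power of $r$ satisfying (14) is therefore at least $\rho\,l^{-o(1)}$, which gives the theorem. If no such power exists, then $\rho=l^{o(1)}$ and the theorem is trivial.

**Step 2: tables.** Since $R\le k^c$, we can choose $R$ polynomials $\bar u$ over $\mathbb F_k$ of degree at most $c$ with zero constant term. Let $\mathcal U$ consist of the $Rk$ polynomials $u=\bar u+\text{constant}$, which we call *addresses*. Distinct addresses agree at no more than $c$ points.

Identify the *state space* $\mathcal S:=\mathcal U^P$ with $\mathbb F_2^B$. For large $l$, we have $B=O(\log^2l)\le\min\{D,k/100\}$.

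Choose binary linear codes $\mathcal C_0\subset\mathcal C\subset\mathbb F_2^k$ of dimensions $k/2-B$ and $k/2$, such that $\mathcal C$ and $\mathcal C_0^\perp$ both have distance greater than $k/10$. A random choice works. There are at most $2^{0.47k}$ nonzero words of weight at most $k/10$, and each lies in either of these two codes with probability at most $2\cdot2^{-0.49k}$. Identify $\mathcal C/\mathcal C_0$ with $\mathcal S$, and index coordinates by $\sigma\in\mathbb F_k$.

A *table* contains, independently for each address $u$:

- a uniform codeword $Z_u\in\mathcal C$, whose coset $V_u\in\mathcal S$ is the *value* at $u$;
- a stored word $Y_u$, obtained by flipping each bit of $Z_u$ independently with probability $1/100$.

The table occupies $k^2$ machines, indexed by $(\sigma,e)\in\mathbb F_k^2$. Machine $(\sigma,e)$ holds the bits $Y_u[\sigma]$ with $u(\sigma)=e$. It thus holds one bit for each $\bar u$.

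We take independent tables indexed by $(t,\gamma,p)$, where $0\le t<T$, $\gamma\in\mathbb F_r^H$ and $1\le p\le P$. They occupy $T^2Pk^2\le l$ machines. The remaining machines have zero loss.

**Step 3: the chain.** For $i\in\mathbb F_r$, let $h_i(s)$ be the value at $i$ of the polynomial whose coefficients are the bits of the state $s$. Distinct states agree under at most $D$ of these maps.

Arrange the times $0,\dots,T-1$ as the leaves of a complete $r$-ary tree, with children indexed by $\mathbb F_r$. For a sequence of states, define $\gamma_t\in\mathbb F_r^H$ as follows. For each internal node $v$ above $t$, it records $h_i(s_{\min v})$, where $\min v$ is the first time below $v$ and $i$ indexes the child containing $t$. Thus $\gamma_t$ depends only on $s_0,\dots,s_t$.

The *true chain* is
$$s_0:=0,\qquad s_{t+1}:=\sum_{p=1}^PV^{(t,\gamma_t,p)}_{s_t[p]},$$
where $s_t[p]\in\mathcal U$ is the $p$-th address in $s_t$. A sequence *accepts* if the first bit of $s_T$ is one.

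Consider any two sequences $s,s'$ starting at $0$. Call a time $t$ with $\gamma_t=\gamma_t'$

- a *collision* if $s_t\ne s_t'$;
- a *split* if $s_t=s_t'$ and $s_{t+1}\ne s_{t+1}'$.

Distinct sequences have a split at their first divergence. We also claim that
$$\#\text{collisions}\le\Lambda\cdot\#\text{splits}.\tag{15}$$

Given a collision $t$, let $v$ be its lowest internal ancestor with $s_{\min v}=s'_{\min v}$. The root qualifies, so $v$ exists. Let $t'<t$ be the first time below $v$ with $s_{t'+1}\ne s'_{t'+1}$. The components of $\gamma_{t'}$ and $\gamma'_{t'}$ belonging to proper ancestors of $v$ agree, because they are the same as at time $t$. The other components depend only on states at times in $[\min v,t']$, and those states agree. Thus $t'$ is a split below $v$.

Each split has $H$ internal ancestors. Given $v$, the path to $t$ has $r$ choices at $v$. It has at most $D$ choices at each lower internal node, because the starting states there differ. This proves (15).

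**Step 4: the optimization problem.** Choose $R$ points $\theta_{\bar u,0}$ on the unit sphere of $\mathbb R^{c-1}$ with mutual distances at least $3d$. Choose $\theta_{\bar u,1}$ on the sphere at distance exactly $d$ from $\theta_{\bar u,0}$. For each index $x=(\bar u,\text{bit})$, put
$$a_x:=\frac{(1,\theta_x)}{\sqrt2},\qquad b_x:=\frac{(d^2/2-1,\theta_x)}{\sqrt2}.$$
These vectors have norm at most one, and
$$\langle a_x,b_{x'}\rangle=\frac{d^2-\|\theta_x-\theta_{x'}\|^2}{4}.$$
This equals $d^2/4$ if $x=x'$, equals $0$ if only the bits differ, and lies in $[-1,0]$ otherwise. Machine $(\sigma,e)$ of a table has the loss
$$\xi(z):=\max\Big\{0,\ \max_{u:\,u(\sigma)=e}\langle z,\,b_{\bar u,\,1-Y_u[\sigma]}\rangle\Big\}.$$

A *claim* is an accepting sequence $s'$ starting at $0$, together with words $Y'_{t,p}\in\mathbb F_2^k$. Each word must be within distance $k/50$ of a codeword, and for each $t$ the cosets of these codewords must sum to $s'_{t+1}$.

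A claim defines a vector in $(\mathbb R^c)^l$. For each $t,p,\sigma$, with $u=s'_t[p]$, it gives machine $(\sigma,u(\sigma))$ of table $(t,\gamma'_t,p)$ the vector $a_{\bar u,\,Y'_{t,p}[\sigma]}$. All other machines receive zero.

Let $\mathcal Z$ be the convex hull of these vectors. It does not depend on the tables. Let $X_i^T$ select block $i$, put $\lambda:=1/(4l^2)$, and let $g$ be $\frac12\|w\|^2$ restricted to $\lambda\mathcal Z$. Assumption 1 holds.

The true chain is independent of the bit flips. By a Chernoff bound, with probability $1-o(1)$, each of its $TP$ stored words has at most $k/50$ flips. Assume this event.

If the true chain accepts, it forms a claim with zero loss. Hence $\min f^P\le\lambda^2l/2=\epsilon$. At any $\epsilon$-accurate solution, every loss is at most $1/(16l^3)$.

Suppose instead that it rejects. For each true lookup at an address $u$ and each $\sigma$, bound the loss of machine $(\sigma,u(\sigma))$ below by its piece $b_{\bar u,\,1-Y_u[\sigma]}$. Bound all other losses below by zero. We evaluate the resulting linear function on the vector of any claim.

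- At a split, the claimed and true codewords differ for some $p$. The corresponding words differ in at least $k/10-2k/50=3k/50$ positions. The contribution is at least $3kd^2/200$.
- At a collision, unequal addresses share at most $c$ machines in each of the $P$ tables, and equal addresses contribute nonnegatively. The contribution is at least $-cP$.
- Every other time contributes nonnegatively.

There is at least one split. By (15) and the choice of $k$, the total is at least one. Every feasible $w$ therefore has total loss at least $\lambda$, so some machine has loss at least $1/(4l^3)$.

One extra round of one-bit messages distinguishes the two cases. A protocol solving (1) in $T-2$ rounds would thus predict acceptance in $T-1$ rounds with probability $2/3-o(1)$. Fixing the shared randomness, we may assume it is deterministic. The remaining steps rule this out.

**Step 5: a table reveals few values.** Fix a table, and let $\Pi$ be the transcript of the first $t\le T$ rounds. Let $\Delta(u)$ be the TV distance from uniform of the law of $V_u$ given $\Pi$. We claim that
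$$\Pr\big[\operatorname{avg}_u\Delta(u)>1/4\big]\le8\cdot2^{-k}.\tag{16}$$

Let $\mathcal O$ denote all other tables, and let $Z=(Z_u)_u$. Given $(\mathcal O,Z)$, the stored bits are independent, and $\Pi$ takes at most $2^{qTk^2}$ values. Call the outcome *typical* if the observed transcript has conditional probability at least $2^{-2qTk^2}$. Atypical outcomes have probability at most $2^{-k}$.

For a typical outcome, conditioning on $\Pi$ changes the law of the stored bits by relative entropy at most $2qTk^2$. The original law is a product, so the relative entropies of the single-bit marginals sum to at most the same amount.

Fix $u$. The event of observing a given transcript is an intersection of conditions on individual machines. Grouping the machines by $\sigma$, its probability given $(\mathcal O,Z,Y_u)$ is proportional to
$$\prod_\sigma\big(1+\beta_{u\sigma}(-1)^{Y_u[\sigma]}\big),\qquad|\beta_{u\sigma}|\le1.$$
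The coefficients and the constant of proportionality depend only on $\Pi$, $\mathcal O$ and $(Z_{u'})_{u'\ne u}$.

Conditioning on $\Pi$ shifts the mean of $(-1)^{Y_u[\sigma]}$ from $\pm0.98$ by at least $|\beta_{u\sigma}|(1-0.98^2)/2$. For a typical outcome, Pinsker's inequality therefore gives $\sum_{u,\sigma}\beta_{u\sigma}^2=O(qTk^2)$. By the choice of $R$, all but a $1/16$ fraction of the $Rk$ addresses satisfy $\sum_\sigma\beta_{u\sigma}^2\le k/3600$. For those addresses, $\sum_\sigma|\beta_{u\sigma}|\le k/60$.

Take such an address, and average the displayed product over the bit flips and over one coset of $\mathcal C_0$. Only characters in $\mathcal C_0^\perp$ survive. The result differs from one by at most
$$\sum_{|S|>k/10}\ \prod_{\sigma\in S}|\beta_{u\sigma}|\ \le\ \mathrm e^{-k/10}\prod_\sigma(1+\mathrm e|\beta_{u\sigma}|)\ \le\ \mathrm e^{-k/20}.$$
By Bayes' rule, $V_u$ is within TV distance $1/16$ of uniform given $\Pi$, $\mathcal O$ and the other codewords. Convexity of TV distance gives
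$$\operatorname{avg}_u\Delta(u)\le\tfrac18+\Pr[\text{atypical}\mid\Pi].$$
Markov's inequality proves (16).

**Step 6: round elimination.** Let $\Pi_t$ be the transcript of the first $t$ rounds. Given any transcript, distinct tables remain independent, because the transcript imposes separate conditions on them.

For a state $s$, let $E_{t,\gamma}(s)$ be the TV distance from uniform of $\sum_pV^{(t,\gamma,p)}_{s[p]}$ given $\Pi_t$. Put
$$E_t(s):=\min\Big\{1,\sum_\gamma E_{t,\gamma}(s)\Big\}.$$

A sum of independent variables at TV distances $\Delta_p$ from uniform has TV distance at most $\prod_p2\Delta_p$. This follows by convolving their differences from the uniform law. The addresses of a uniform state are independent, so (16) gives
$$\mathbb E\operatorname{avg}_sE_t(s)\le T\big(2^{-P}+8P\,2^{-k}\big)\le l^{-2}.$$

Let $\varepsilon_t$ be the expected TV distance from uniform of $s_{t+1}$ given $\Pi_t$. We have $\varepsilon_0=0$. The pair $(s_t,\gamma_t)$ is determined by tables of earlier times, so given $\Pi_t$ it is independent of the tables of time $t$. Hence $\varepsilon_t\le\mathbb EE_t(s_t)$.

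The posterior of the time-$t$ tables given $\Pi_t$ depends only on $\Pi_{t-1}$ and on their own messages in round $t$. Given $\Pi_{t-1}$, the function $E_t$ is therefore independent of $s_t$. Since $0\le E_t\le1$,
$$\varepsilon_t\le\mathbb EE_t(s_t)\le\varepsilon_{t-1}+\mathbb E\operatorname{avg}_sE_t(s)\le\varepsilon_{t-1}+l^{-2}.$$
Thus $\varepsilon_{T-1}\le1/l$. Acceptance can be predicted from $\Pi_{T-1}$ with probability at most $1/2+1/l$, which contradicts Step 4. ∎
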